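# The Minimax Error of High-Dimensional Classification with Unknown Unimodal and Multimodal Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise classifiers built on medians, quantiles or modes are meant for features whose distributions have unknown shape. We determine how well any classifier can do in that situation. There are $p$ independent features and $n\ge4$ training observations per class. Each feature differs between the two classes by a location shift and has its own unknown density with at most $k$ modes, where $k$ is fixed. No smoothness, symmetry or moment condition is imposed. For average squared Hellinger separation below an absolute constant, we prove exponential upper and lower bounds on the minimax misclassification probability that match up to a power of $\log(np)$ in the separation. The resulting classification boundary has six polynomial regimes. It agrees, up to logarithms, with the boundary for known distributions when $p\le n^{2/3}$, and it ends at $(p/n)^{5/6}$ instead of the Gaussian $(p/n)^{1/2}$. A second mode raises the boundary by a polynomial factor exactly when $p=n^{u}$ with $2<u<22/7$. Further modes change no exponent. One randomized classifier, based on sample spacings, attains all these rates without knowing $k$.

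*Key words and phrases:* classification boundary, componentwise classifier, Hellinger distance, minimax error exponent, multimodality, spacings.

## 1. Introduction

When features greatly outnumber training observations, it is natural to score each feature separately and add the scores. The centroid classifier does this with means. To handle heavy tails, skewness and subpopulations, Hall et al. (2009) use medians, Hennig and Viroli (2016) use quantiles, and Xiong et al. (2025) use modes. All three papers prove consistency as $p\to\infty$ in a location-shift model in which a fixed proportion of the features is shifted by a fixed amount. Xiong et al. (2025, Section 7) ask how the misclassification probability behaves as $n$ and $p$ diverge, and whether mode-based classifiers achieve the optimal rate. To answer this, one must first find the optimal rate.

Let $S$ be the sum over features of the squared Hellinger distances between the classes. If the distributions are known, $S\to\infty$ suffices for consistency. For Gaussian features with small unknown shifts, the boundary is $S\asymp1+(p/n)^{1/2}$. See Hall and Pham (2010) for the optimality of centroid rules, and Ingster et al. (2009) and Chan and Hall (2009) for sparse signals. Classification between unknown discrete or smooth distributions is treated by Huang and Meyn (2012) and Gerber and Polyanskiy (2024), with repeated test draws from a single distribution. Bleakley and Ramdas (2026) show that one training observation per class suffices to beat chance.

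The closest work on unknown shapes concerns one-dimensional location estimation. Compton and Valiant (2025) nearly attain the Hellinger two-point rate for mixtures of symmetric log-concave densities with a common center. They use random step densities to show that this is impossible for all symmetric unimodal densities. Wang and Gao (2026) remove the logarithmic losses for symmetric log-concave densities. To our knowledge, the classification boundary has not been found for unimodal or multimodal marginals. Table 1 displays it.

**Table 1.** Total separation $S$ needed for uniformly consistent classification, up to logarithmic factors, for independent location-shifted features.

| Dimension | One mode | At most $k$ modes, $k\ge2$ fixed |
|---|---|---|
| $p\le n^{2/3}$ | $1$ | $1$ |
| $n^{2/3}\le p\le n$ | $p^{1/2}n^{-1/3}$ | $p^{1/2}n^{-1/3}$ |
| $n\le p\le n^{5/3}$ | $p^{3/4}n^{-7/12}$ | $p^{3/4}n^{-7/12}$ |
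| $n^{5/3}\le p\le n^2$ | $p/n$ | $p/n$ |
| $n^2\le p\le n^3$ | $p^{2/3}n^{-1/3}$ | $p^{11/16}n^{-3/8}$ |
| $n^3\le p\le n^{22/7}$ | $(p/n)^{5/6}$ | $p^{11/16}n^{-3/8}$ |
| $p\ge n^{22/7}$ | $(p/n)^{5/6}$ | $(p/n)^{5/6}$ |

Within this model, the paper makes four contributions.

1. We bound the minimax error exponent from above and below for finite $n$ and $p$. The bounds match up to a logarithmic power in the separation, provided that $S/p$ is below an absolute constant.
2. We construct one classifier that attains the upper bound for every fixed $k$, with no bandwidth selection or mode testing.
3. We identify the price of multimodality. A second mode has a polynomial cost in one range of dimensions, and later modes have none.
4. We show that the ordinary unimodal kernel classifier with normal-scale bandwidths is not minimax optimal.

Section 2 defines the classifier and Section 3 comments on its implementation. Section 4 states the results and Section 5 concludes. Complete proofs follow in the Supplementary Materials.

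## 2. Multiscale Spacing Classifier

### 2.1 Componentwise cell scores

We observe $\mathbf X_1,\dots,\mathbf X_n$ from population $\mathcal C_1$ and $\mathbf Y_1,\dots,\mathbf Y_n$ from $\mathcal C_2$, and must classify $\mathbf Z\in\mathbb R^p$. Throughout,
$$n\ge4,\qquad L=\lceil\log_2(np)\rceil,\qquad \nu=\lfloor(n-1)/3\rfloor .$$
Set aside $\mathbf X_n$ and $\mathbf Y_n$, and form three disjoint subsamples of $\nu$ pairs $(\mathbf X_i,\mathbf Y_i)$.

The following steps are performed separately in each component, with independent coins. In the second and third subsamples, toss a fair coin for each pair. According to the outcome, retain its $X$-value with label $+1$ or its $Y$-value with label $-1$.

A *cell system* $a$ is a rule that uses the first two subsamples to produce disjoint subsets of $\mathbb R$, called cells. Its score $\psi_{aj}(z)$ in component $j$ is the average label of the retained third-subsample points in the cell containing $z$. The score is zero if there is no such cell or no such point.

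### 2.2 Blocks and cell systems

An *order* is a power of two $q$ for which
$$\eta=\eta_q:=4(L/q)^{1/2}\le1/100 .$$
Let $q_0$ be the smallest order, and put $w=w_q=q/\nu$. Cut the line at the order statistics $X_{(q)},X_{(2q)},\dots$ of the first subsample. The resulting intervals are the *blocks* of order $q$. All orders above $\nu$ give the single block $\mathbb R$ and are listed only once.

Let $\ell(B)$ be the length of a block. For bounded $B$, let $\ell^-(B)$ be the smallest length among $B$ and its two neighbors. For unbounded $B$, put $\ell^-(B)=0$.

- A bounded block is *discordant* if its number of first-subsample $Y$-values differs from $q$ by more than $10\eta q$.
- A bounded block is *smooth* if both neighbors have lengths within a factor $e^{10\eta}$ of its own. All other blocks are *rough*.

List the rough blocks by increasing $\ell^-$, followed by the smooth ones, breaking ties from left to right. For a power of two $K\in[2,2n]$, the first $K$ blocks are *selected* (all of them, if there are fewer). Unbounded blocks are therefore always selected.

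We use five kinds of system. Below, $D\le K$ and $r\le n$ are powers of two, and $r_1$ is the largest power of two not exceeding $n$.

1. *Scan* $(q)$. The cells are the discordant blocks.
2. *Edge* $(q,K,D)$. Enumerate the selected blocks from left to right, and merge successive groups of $K/D$ of them. This gives at most $D$ cells.
3. *Subdivision* $(q,K,r)$. Keep the selected blocks whole. Bisect every other block $B$ repeatedly until its pieces have length at most $\ell^-(B)/r$.
4. *Cut* $(q,K)$. In each cell $C$ of the subdivision $(q,K,r_1)$, let $t$ be the retained second-subsample point with the smallest index. Replace $C$ by $C\cap(-\infty,t]$, and discard $C$ if it contains no such point.
5. *Grid* $(q,i)$, for integers $|i|\le8L$. Use the regular grid anchored at $X_{(1)}$ with mesh $2^i\ell_*$, where $\ell_*$ is the shortest block length. The system is empty if no block is bounded.

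Let $\mathcal A$ consist of these systems and their mirror versions, obtained by exchanging the roles of $X$ and $Y$ in the first subsample. Then $|\mathcal A|=O(L^3)$.

### 2.3 The aggregated classifier

**Algorithm 1.** For $a\in\mathcal A$ and $j\le p$, compute
$$T_{aj}=\psi_{aj}(Z_j)-\tfrac12\{\psi_{aj}(X_{nj})+\psi_{aj}(Y_{nj})\},$$
and put
$$W^\pm=\sum_{a\in\mathcal A}\ \sum_{i=2}^{L+8}\ \prod_{j=1}^p(1\pm2^{-i}T_{aj}).$$
Assign $\mathbf Z$ to $\mathcal C_1$ if $W^+>W^-$, and otherwise to $\mathcal C_2$.

**Remark 1.** The use of spacings to locate high density goes back at least to Venter (1967). The cut systems exploit a local Cramér–von Mises discrepancy, in the spirit of Lehmann (1951). Mixing products over a range of stakes is a standard betting device; see Waudby-Smith and Ramdas (2024).

## 3. Some Implementation Issues

1. (Tuning) The algorithm depends only on the data, $n$ and $p$. It does not use the number of modes or the separation.
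2. (Data scaling) The decision is unchanged by an increasing affine transformation of any component.
3. (Computation) Only occupied cells need to be stored. The number of arithmetic and rounding operations is $np$ times a power of $L$.

## 4. Theoretical Properties

### 4.1 The minimax error

Let $\mathcal F_k$ be the set of densities $f$ for which $\mathbb R$ splits into at most $k$ intervals, on each of which $f$ is first nondecreasing and then nonincreasing. Unbounded and discontinuous densities are allowed. We assume:

(A1) All observations are independent, and each has independent components.

(A2) Component $j$ has density $f_j\in\mathcal F_k$ in $\mathcal C_1$ and $g_j=f_j(\cdot-\delta_j)$ in $\mathcal C_2$.

(A3) $p^{-1}\sum_jh^2(f_j,g_j)\ge s$, where $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Both $f_j$ and $\delta_j$ are unknown and may vary arbitrarily with $j$. In particular, many shifts may be zero. Write $\Theta_k(s)$ for this class, and $\mathcal R$ for the misclassification probability under equal priors, averaged over the training data and the coins.

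Put $\beta_1=3$ and $\beta_k=16/5$ for $k\ge2$, and define
$$
\omega_k(s)=\begin{cases}\min\{s,\ n^{2/3}s^2,\ n^{7/3}s^4\},&s\ge1/n,\\[2pt] \min\{n^{-2}(ns)^{\beta_k},\ n^{-1}(ns)^6\},&s<1/n.\end{cases}
$$
The ratio $\omega_k(s)/s$ is nondecreasing and at most one.

**Theorem 1.** *(Upper bound) For every $k$ there is a constant $A=A(k)$ such that, for all $n\ge4$, $p\ge1$ and $0<s\le2$, Algorithm 1 satisfies*
$$\sup_{\Theta_k(s)}\mathcal R\le3\exp\{-p\,\omega_k(s/L^A)\}.$$

**Theorem 2.** *(Lower bound) There are absolute constants $s_0,C_0>0$ such that, for all $k\ge1$, $n\ge4$, $p\ge1$ and $0<s\le s_0$, every classifier satisfies*
$$\sup_{\Theta_k(s)}\mathcal R\ge\max\Big[\tfrac18\exp\{-C_0p\,\omega_k(s)\},\ \tfrac12-C_0\{p\,\omega_k(s)\}^{1/2}-20^{-p}\Big].$$

The terms of $\omega_k$ correspond to different obstructions. The term $s$ is present even when the distributions are known. The next two come from staircases with about $n^{1/3}$ steps, which are too small to locate. The exponent $3$ comes from a spike hidden in a flat region, and $16/5$ from a small jump at the bottom of a hidden valley, which needs two modes. The exponent $6$ comes from spikes of completely unknown width, for which three clustered observations are needed to give any information.

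### 4.2 The classification boundary

**Corollary 1.** *Fix $k$ and $u>0$. Let $p=\lceil n^u\rceil$ with $n\to\infty$, and let $S^*$ be the entry of Table 1. For each fixed $\epsilon>0$, the minimax error over $\Theta_k(S/p)$ tends to zero if $n^\epsilon S^*\le S\le2p$, and to $1/2$ if $S\le n^{-\epsilon}S^*$. If instead $n\ge4$ is fixed and $p\to\infty$, it tends to zero when $p^{5/6}L^{A+1}\le S\le 2p$, and to $1/2$ when $S=o(p^{5/6})$.*

The ordinary unimodal classifier of Xiong et al. (2025) uses the sign of
$$\sum_j\Big\{\varphi\Big(\frac{z_j-\hat\mu_{1j}}{\hat\sigma_{1j}}\Big)-\varphi\Big(\frac{z_j-\hat\mu_{2j}}{\hat\sigma_{2j}}\Big)\Big\},\tag{4.1}$$
where $\varphi$ is the Gaussian kernel and the $\hat\mu$'s are kernel mode estimates.

**Proposition 1.** *Suppose that the bandwidths in (4.1) are a deterministic multiple of the within-class sample standard deviations. Then*
$$\sup_{\Theta_1(1/10)}\mathcal R\ge\tfrac12(1-10^{-p}-2p\,10^{-n}).$$

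For $p=n\to\infty$ this bound tends to $1/2$. On the same class, the error of Algorithm 1 is at most $3\exp(-p/L^{O(1)})$.

## 5. Concluding Remarks and Discussion

1. For independent location-shifted features, a bound on the number of modes is enough to determine the polynomial rates of classification. Unimodal and multimodal marginals have the same boundary, up to logarithms, for $p\le n^2$.
2. The logarithmic powers are not optimized. Since $\omega_k$ jumps at $s=1/n$, the theorems do not resolve the error exponent inside a logarithmic window around that point.
3. The constants in Algorithm 1 are chosen for the proofs, and no claim is made about its performance in small samples. Dependent features, growing $k$ and unbalanced training samples remain open.

## Supplementary Materials

### S1. Notation and aggregation

We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$, and $x\preceq y$ if $x\le L^{A'}y$. The constant and $A'$ depend only on $k$. As $L\ge2$, the first relation implies the second.

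For a single component we drop $j$. Let $P,Q$ have densities $f,g$, and put
$$m=P+Q,\quad \Delta=P-Q,\quad \rho=\frac{f-g}{f+g},\quad d=\int\rho^2dm,\quad \gamma(C)=\frac{\Delta(C)^2}{m(C)+1/n},$$
with $0/0=0$. Then $h^2\le d\le\min(2h^2,2)$. By Cauchy–Schwarz, $\Delta^2/m$ and $\Delta_+^2/m$ are subadditive over disjoint sets, where $\Delta_+(C)=\max\{\Delta(C),0\}$.

The *gain* of a system is $\sum_C\gamma(C)\le d$. Its *cost* is $\sum_C\min\{nP(C)^2,1/n\}\le1$. Let $G_a$ and $N_a$ be the expected gain and cost, averaged over the components, and set
$$\mathcal E=\max_a\frac{G_a^2}{G_a+N_a}.$$

**Lemma 1.** *Algorithm 1 satisfies $\mathcal R\preceq\exp(-c\,p\,\mathcal E)$ for an absolute constant $c>0$.*

*Proof.* Fix a system and condition on its cells. The number $M$ of retained third-subsample points in $C$ is $\mathrm{Bin}(\nu,m(C)/2)$. Given $M$, their labels are independent with mean $\Delta(C)/m(C)$. Also,
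$$\Pr(M>0)\ge\frac{m(C)}{m(C)+2/\nu},\qquad E\frac{1(M>0)}{M}\le\min\Big\{\frac{\nu m(C)}2,\frac4{\nu m(C)}\Big\}.\tag{S.1}$$
Hence $E\int\psi\,d\Delta\ge0$ in every component.

Let $U$ and $V$ be the averages over components of $E\int\psi\,d\Delta$ and $E\int\psi^2dm$. Since $\nu\ge n/6$, (S.1) gives $U\ge G_a/12$. Separating the cases $Q(C)\le2P(C)$ and $Q(C)>2P(C)$ shows that
$$\min\{nm(C)^2,1/n\}\le9\min\{nP(C)^2,1/n\}+18\gamma(C).$$
Thus $V\lesssim U+N_a$, and $U^2/(U+V)\gtrsim G_a^2/(G_a+N_a)$.

Take the system that attains $\mathcal E$. If $U<1/p$ the claim is trivial. Otherwise one of the stakes $\lambda=2^{-i}$ lies between $U/\{48(U+V)\}$ and twice that number.

Suppose that $\mathbf Z$ comes from $\mathcal C_1$. For every system, $ET_{aj}=\frac12E\int\psi\,d\Delta\ge0$ and $ET_{aj}^2\le3E\int\psi^2dm$. Independence gives $EW^-\preceq1$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
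$$E(1/W^+)\le\exp\{-p(\lambda U/2-6\lambda^2V)\}\le e^{-p\lambda U/4}.$$
Finally,
$$\Pr(W^+\le W^-)\le E(W^-/W^+)^{1/2}\le\{EW^-\,E(1/W^+)\}^{1/2}.$$
The other class is symmetric. ∎

### S2. Structure of shifted densities with $k$ modes

A density in $\mathcal F_k$ is monotone on the stretches determined by at most $2k-1$ *turning points*. The case $\delta=0$ has $d=0$, and $\delta<0$ is handled by reflection. We therefore take $\delta>0$ whenever we bound $d$.

For $v\ge0$, put
$$\phi_v(y)=\sqrt{y+v},\qquad \Lambda_v=\sup_{|I|\le\delta}|\phi_v(P(I))-\phi_v(Q(I))|,$$
where $I$ ranges over intervals. Let $H=\Lambda_0^2\le d$.

**Lemma 2.** *(a) For each $x$ there is $c\in[0,1/\delta]$ such that every interval $I\subset[x-\delta,x+\delta]$ with $|I|\le\delta$ satisfies*
$$|\phi_v(P(I))-\phi_v(c|I|)|\le9k\Lambda_v .$$
*(b) $P(f>4/\delta)\lesssim H$.*

*(c) $\int_x^{x+\delta}\rho^2dm\lesssim LH+1/n$ for every $x$.*

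*Proof.* (a) One of the intervals $(x-4(i+1)\delta,\,x-4i\delta)$, $0\le i<2k$, has no turning point. Let $c,c'$ be the averages of $f$ on its first and last quarters. Since $Q(I)=P(I-\delta)$, we have $|\phi_v(c\delta)-\phi_v(c'\delta)|\le3\Lambda_v$. The same bound holds with $|I|$ in place of $\delta$, because $y\phi_v'(y)$ is increasing.

The translate $I-(4i+2)\delta$ lies in the middle half of this interval, so its mass is between $c|I|$ and $c'|I|$. Translating back changes $\phi_v$ by at most $(8k-2)\Lambda_v$.

(b) Up to finitely many points, $\{f>4/\delta\}$ consists of at most $2k$ intervals. Each has $|I|\le\delta$ and $c|I|\le P(I)/4$. Apply (a) with $v=0$.

(c) For $y>0$, the subset of $[x-\delta,x+\delta]$ on which $|\sqrt f-\sqrt c|>y$ splits into $O(k)$ intervals of length at most $\delta$, with $f-c$ of one sign on each. By (a), its measure is $O(H/y^2)$.

On $\{f\le4/\delta\}$ we have $|\sqrt f-\sqrt c|\le2/\sqrt\delta$. Integrate the measure bound for $y\ge(n\delta)^{-1/2}$, use the trivial bound $2\delta$ for smaller $y$, and use (b) on $\{f>4/\delta\}$. This gives
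$$\int_{x-\delta}^{x+\delta}(\sqrt f-\sqrt c)^2\lesssim LH+1/n.$$
The integral in (c) is at most four times the left side. ∎

**Lemma 3.** *Take any finite partition of $\mathbb R$ into intervals $C$. Let $\varepsilon$ be the supremum of $|\Delta(I)|$ over intervals contained in one cell. Then*
$$d\lesssim\Sigma+L\varepsilon+L/p,\qquad\text{where}\quad \Sigma=\sum_{|C|\le\delta}\Delta(C)^2/m(C).$$

*Proof.* Put $\lambda=1/(p\delta)$, $\tilde f=\min(f,4/\delta)+\lambda$ and $\tilde g=\tilde f(\cdot-\delta)$. Define
$$\tilde\rho=\frac{\tilde f-\tilde g}{\tilde f+\tilde g}=\tanh\frac{\log\tilde f-\log\tilde g}2 .$$
The variation of $\log\tilde f$ is $O(L)$. Hence $\tilde\rho$ has variation $O(L)$, and $\int|\tilde\rho|\,dz\lesssim\delta L$. Also $\tilde\rho$ lies between $0$ and $\rho$.

Where $\max(f,g)\le4/\delta$, we have $(\rho-\tilde\rho)(f-g)=2\lambda\rho\tilde\rho$. Elsewhere this quantity is at most $\max(f,g)$. By Lemma 2(b),
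$$d\le\int\tilde\rho\,d\Delta+O(L/p+H).$$
Subadditivity gives $H\le\Sigma+2\varepsilon$.

Let $b_C$ be the $m$-average of $\tilde\rho$ on $C$ if $|C|\le\delta$, and its Lebesgue average if $\delta<|C|<\infty$. For unbounded $C$ let $b_C=0$, the limit of $\tilde\rho$ at infinity. Integration by parts bounds $|\int_C(\tilde\rho-b_C)d\Delta|$ by $2\varepsilon$ times the variation of $\tilde\rho$ on $C$. These terms sum to $O(L\varepsilon)$.

Over the long cells, $\sum|b_C\Delta(C)|\le\varepsilon\delta^{-1}\int|\tilde\rho|\lesssim L\varepsilon$. Over the short cells, this sum is at most $(d\Sigma)^{1/2}$ by Cauchy–Schwarz. Absorbing the latter term proves the lemma. ∎

**The good event.** Consider the following conditions, for all orders and both choices of the reference class:

- Every block has $P(B)\le(1+\eta)w$.
- Every bounded block has $P(B)\ge(1-\eta)w$.
- The $Y$-frequency of each block is within $\eta\max\{Q(B),w\}$ of $Q(B)$.

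Block masses are distributed as uniform order statistics. Binomial Chernoff bounds show that each condition fails for a given block with probability at most $2e^{-\eta^2q/3}\le2(np)^{-7}$. So, in each component, all of them hold with probability at least $1-(np)^{-2}$. We call this the *good event*.

On this event, a bounded block satisfies
$$|\Delta(B)|\lesssim\eta w\ \text{ if it is not discordant},\qquad \gamma(B)\gtrsim\eta^2w\ \text{ if it is}.\tag{S.2}$$
Note that $\eta^2w\asymp L/n$.

Call a block *special* if it or a neighbor is unbounded, or has a turning point of $f$ or $g$ in its closure. There are $O(k)$ special blocks of each order. On any other block, each of $f,g$ lies between its averages on the two neighbors. In particular,
$$f\le2w/\ell^-(B)\quad\text{on a nonspecial block }B.\tag{S.3}$$

**Lemma 4.** *On the good event, there are $O(L/\eta+d/w)$ rough blocks with $\ell^-(B)\le2n\delta$.*

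*Proof.* Ignore the special blocks. Along a monotone stretch, the averages $\bar f(B)=P(B)/\ell(B)$ are monotone. At a rough block they change, toward one neighbor, by a factor of at least $e^{7\eta}$.

A block with $\bar f>8/\delta$ has at least half its mass in $\{f>4/\delta\}$. By Lemma 2(b), there are $O(d/w)$ such blocks. If $\ell^-(B)\le2n\delta$, then $B$ or a neighbor has $\bar f\ge1/(4n^2\delta)$. Apart from $O(1)$ blocks per stretch, the remaining values of $\log\bar f$ therefore lie in an interval of length $O(L)$. This allows $O(L/\eta)$ rough blocks. ∎

### S3. Proof of Theorem 1

Let $\bar d=p^{-1}\sum_jd_j\ge s$. If $\bar d\le L^{A_0}/p$, the theorem is trivial for $A\ge A_0$. We may thus assume that $\bar d>L^{A_0}/p$, with $A_0$ large enough to absorb the term $L/p$ in Lemma 3 whenever $d\ge\bar d/2$.

We prove that, for a suitable $A_1$,
$$\mathcal E\succeq\min\{\bar d,\ n^{2/3}\bar d^2,\ n^{7/3}\bar d^4\}\qquad\text{if }\bar d\ge L^{A_1}/n,\tag{S.4}$$
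$$\mathcal E\succeq\min\{n^{-2}(n\bar d)^{\beta_k},\ n^{-1}(n\bar d)^6\}\qquad\text{if }\bar d<L^{A_1}/n.\tag{S.5}$$
These suffice. The theorem is trivial unless $p\,\omega_k(s/L^A)\ge1$. In that case, since $\omega_k(s)/s$ is nondecreasing, a large $A$ absorbs all logarithmic factors, including the prefactor in Lemma 1.

#### S3.1 Proof of (S.4)

For one component, let $\Gamma_1$ be the total gain of all scan systems. Let $\Gamma_2$ be the sum, over all edge systems, of the gain divided by $D$. We claim that on the good event
$$d\preceq1/n+\Gamma_1+\{\Gamma_2(n^{-2/3}+d)\}^{1/2}.\tag{S.6}$$

*Near the turning points.* Any interval is a disjoint union of $O(L)$ bounded blocks of various orders and at most two remainders, each inside a block of order $q_0$. Each remainder has $\Delta_+^2/m\le P\lesssim L/n$. By subadditivity, (S.2), and the same argument for the mirror blocks,
$$H\preceq\Gamma_1+1/n .$$
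Lemma 2(c) therefore bounds the contribution to $d$ of the intervals $[x,x+\delta]$, for $x$ a turning point of $f$, as required in (S.6).

*Away from the turning points.* The rest of the line consists of at most $2k$ intervals, with $f-g$ of constant sign on each. By symmetry, consider one such interval $I$ on which $f\ge g$.

There is an absolute $\kappa\ge200$ such that $|\rho|\le\kappa\eta$ on every smooth nonspecial block that is neither discordant nor adjacent to a discordant block. Indeed, both densities equal $\{1+O(\eta)\}w/\ell(B)$ there.

Let $q_1$ be the smallest order with $\eta_{q_1}\le n^{-1/3}$. Since $\kappa\eta_{q_0}\ge1$, the interval $I$ is covered by the $O(L)$ sets
$$I_q=I\cap\{\kappa\eta_q<\rho\le\sqrt2\kappa\eta_q\}\quad(q_0<q\le q_1),\qquad I_*=I\cap\{\rho\le\kappa\eta_{q_1}\}.$$

Fix $q$. One block of order $q$ contributes $O(\eta^2w)=O(L/n)$ to $\int_{I_q}\rho^2dm$. The blocks that meet $I_q$ are of four types.

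- Special blocks, and the at most two blocks that cross an endpoint of $I$, contribute $O(L/n)$.
- Discordant blocks and their neighbors contribute $O(\Gamma_1)$, by (S.2).
- On nonspecial rough blocks with $\ell^->2n\delta$, (S.3) gives $f\le\lambda:=1/(n\delta)$. They contribute at most $\int|\min(f,\lambda)-\min(g,\lambda)|\lesssim\lambda\delta=1/n$.
- The other rough blocks are all selected for some $K\lesssim L/\eta+d/w$, by Lemma 4.

The selected blocks inside $I$ are consecutive among the selected blocks. Their union is therefore a union of $O(L)$ cells of the edge systems $(q,K,D)$. Each such cell has $Q(C)\le P(C)\le2Kw/D$, and hence $\Delta(C)^2\le5Kw\Gamma_2$. As $f\ge g$ throughout these cells, their contribution is $O\{L(\eta^2Kw\Gamma_2)^{1/2}\}$. Since $\eta\gtrsim n^{-1/3}$,
$$\eta^2Kw\lesssim L^2n^{-2/3}+d .$$

For $I_*$, use order $q_1$ and select all blocks, with $K\lesssim1+1/w$. The two end blocks contribute $O(L/n)$. The same estimate applies to the others, now with $\eta^2Kw\lesssim L/n+n^{-2/3}$. This proves (S.6).

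*Averaging.* Take expectations in (S.6), average over $j$ and apply Cauchy–Schwarz. For large $A_1$, one of two alternatives follows.

In the first, some scan system has $G_a\succeq\bar d$. By (S.2), $N_a\lesssim G_a+(np)^{-2}$, so $\mathcal E\succeq\bar d$.

In the second, some edge system has $G_a\succeq Dy$, where $y=\min(\bar d,n^{2/3}\bar d^2)$. Its cost is at most $D/n$, so $\mathcal E\succeq\min(y,ny^2)$. Both alternatives give (S.4).

#### S3.2 Proof of (S.5)

Now $n\bar d\preceq1$. Components with $d_j<\bar d/2$ carry at most half of $\sum_jd_j$. We ignore their gains, which are nonnegative.

*Step 1: components with large $d$.* Apply Lemma 3 to the blocks of order $q_0$. They form a system in $\mathcal A$; call its gain $\Gamma$. On the good event, if $I\subset B$ and $|\Delta(I)|>8w$, then $Q(B)\ge|\Delta(I)|\ge4P(B)$, so $\gamma(B)\gtrsim|\Delta(I)|$. Thus $\varepsilon\lesssim w+\Gamma$ and
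$$d\lesssim L\Gamma+L^2/n .$$
Consequently $\Gamma\succeq d$ whenever $d\ge L^{A_2}/n$, for a suitable $A_2$. If these components carry a quarter of $\sum_jd_j$, then $G_a\succeq\bar d$ and $\mathcal E\succeq\bar d^2$, which implies (S.5).

Otherwise, dyadic grouping gives a number $t$ and a set $\mathcal J$ of $\alpha p$ components such that
$$t\le d_j\le2t\ \ (j\in\mathcal J),\qquad \bar d/2\le t\le L^{A_2}/n,\qquad \alpha t\succeq\bar d.\tag{S.7}$$

*Step 2: choice of systems.* Choose an order $q\preceq1$ such that both $q$ and $w/t$ exceed a sufficiently large constant depending on $k$. Then $1/n\le w\preceq1/n$. For $j\in\mathcal J$, every set with $P\le2w$ has $m\lesssim w$, since $\sqrt Q\le\sqrt P+\sqrt d$.

By Lemma 4, a common $K\preceq1$ selects all rough blocks with $\ell^-\le2n\delta$, for each $j\in\mathcal J$ on its good event. Write $\mathcal P_r$ for the subdivision $(q,K,r)$.

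We bound its cost in an arbitrary component, on the good event. The selected blocks cost at most $K/n$, and the special blocks cost $O(nw^2)$. All other cells have $P(C)\le2w/r$ by (S.3), so together they cost at most $2nw/r$. Including the complement of the good event,
$$N_a\preceq1/r\ \text{ for }\mathcal P_r,\qquad N_a\preceq1/n\ \text{ for the cut system }(q,K).\tag{S.8}$$

Let $r_0$ be the largest power of two not exceeding $\min[n,\max\{1,(nt)^{\beta_k-4}\}]$. Then
$$\tfrac12\min\{n,(nt)^{\beta_k-4}\}\le r_0\preceq(nt)^{\beta_k-4}\preceq1/(nt).\tag{S.9}$$

In Steps 3 and 4, fix $j\in\mathcal J$ and assume the good event. Consider a cell $C\in\mathcal P_{r_0}$ in an unselected smooth block $B$. It has $|C|\ge\ell(B)/(3r_0)$. Call it *hollow* if
$$|C|\le\delta\quad\text{and}\quad P(C)\le w|C|/\{100\,\ell(B)\}.$$
A unimodal density is bounded below on $B$ by the smaller of its averages on the two neighbors. So there are no hollow cells when $k=1$.

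*Step 3: no hollow cell.* Let $\Gamma_3$ be the total gain of the systems $\mathcal P_r$ with $r\ge r_0$. Let $\Gamma_4$ be the expected gain of the cut system, given the first subsample.

Apply Lemma 3 to $\mathcal P_{r_0}$. Cells of unselected rough blocks are longer than $\delta$. The selected blocks add at most $K\varepsilon$ to $\Sigma$. Every other cell counted in $\Sigma$ has $m(C)\ge w/(300r_0)$, so $\Delta(C)^2/m(C)\lesssim r_0\gamma(C)$. Hence
$$t\preceq r_0\Gamma_3+\varepsilon .$$

An interval inside a cell of $\mathcal P_{r_0}$ is a union of $O(L)$ cells of the $\mathcal P_r$, $r\ge r_0$, and at most two intervals $I'$, each inside a cell of $\mathcal P_{r_1}$. The whole cells satisfy $|\Delta(C)|\lesssim(w\Gamma_3)^{1/2}$.

For $I'\subset C\in\mathcal P_{r_1}$, put $F(x)=\Delta(C\cap(-\infty,x])$. When the cut point exists, its law is $m$ conditioned on $C$. By (S.1), and because $|dF|\le dm$,
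$$\Gamma_4\gtrsim w^{-2}\int_CF^2dm\ge w^{-2}\Big|\int_{I'}F^2dF\Big|\ge\frac{|\Delta(I')|^3}{12w^2}.$$
It follows that $t\preceq r_0\Gamma_3+(\Gamma_3/n)^{1/2}+(\Gamma_4/n^2)^{1/3}$. By (S.9),
$$\Gamma_3\succeq nt^2\qquad\text{or}\qquad\Gamma_4\succeq n^2t^3.\tag{S.10}$$

*Step 4: a hollow cell $C\subset B$.* Here $k\ge2$, and $n\ge q$ is large. Let $\Gamma_5$ be the total gain of the grids of order $q$. We show that
$$\Gamma_5\succeq w/r_0^2\succeq n^{-1}(nt)^{8/5}.\tag{S.11}$$

Write $\ell=\ell(B)$ and $\phi=\phi_w$. We have $\ell_*\le\ell\le3n\delta$. Also $\ell_*\ge\delta/(10n)$. Otherwise the shortest block would put half its mass in $\{f>4/\delta\}$, contradicting Lemma 2(b) because $w/t$ is large. So the finest mesh $\mu$ is at most $\delta n^{-6}$, and the coarsest is at least $4n\delta$.

Call an interval *aligned* if its endpoints lie on the finest grid. An aligned interval $I$ of length at most $4n\delta$ is a union of $O(L)$ grid cells. By Cauchy–Schwarz,
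$$|\phi(P(I))-\phi(Q(I))|\le\gamma(I)^{1/2}\le\Lambda,\qquad\text{where }\Lambda\asymp(L\Gamma_5)^{1/2}.$$

We next remove the alignment. Take $I_0$ of length at most $\mu$, and $x\in I_0$. Let $I_{i+1}$ be the smallest aligned interval containing $I_i$, translated by $-\delta$. Then $\phi(P(I_i))\le\phi(P(I_{i+1}))+\Lambda$, and $I_i$ lies within $(i+1)\mu$ of $x-i\delta$.

For some $i\le10k$, no turning point is within $2\delta$ of $x-i\delta$. Monotonicity then forces $f\le1/\delta$ on $I_i$, so $P(I_i)\lesssim n^{-6}$. Therefore
$$\phi(P(I_0))-\phi(0)\lesssim\Lambda+n^{-3},$$
and the same holds for $Q$. By concavity of $\phi$, every interval of length at most $3n\delta$ satisfies
$$|\phi(P(I))-\phi(Q(I))|\le\Lambda',\qquad\text{where }\Lambda'\asymp\Lambda+n^{-3}.$$

Put $\tau=w|C|/(100\ell)\ge w/(300r_0)$, and suppose that $9k\Lambda'\le\tau/(4\sqrt w)$. Then
$$y\le2w\ \text{ and }\ |\phi(y')-\phi(y)|\le9k\Lambda'\quad\Longrightarrow\quad|y'-y|\le\tau.$$
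Apply Lemma 2(a) at a point $x\in C$. Since $P(C)\le\tau$, we get $c|C|\le2\tau$, that is, $c\le w/(50\ell)$.

If $\ell\le\delta$, the same lemma gives $P(B)\le c\ell+\tau\le0.03w$.

If $\ell>\delta$, it gives $P((x-\delta,x])\le0.03w\delta/\ell$. Now $P((y-\delta,y])=\Delta((-\infty,y])$, and $|\Delta|\le\tau$ on subintervals of $B$. Hence $P((y-\delta,y])\le0.04w\delta/\ell$ for every $y\in B$. Covering $B$ by at most $2\ell/\delta$ such windows gives $P(B)\le0.08w$.

Both cases contradict the good event. So $\Lambda'\gtrsim\sqrt w/r_0\ge n^{-3/2}$. As $n$ is large, $\Lambda\gtrsim\sqrt w/r_0$, which proves (S.11).

*Step 5: averaging.* One of the three alternatives in (S.10) and (S.11) has probability at least $1/4$ on average over $\mathcal J$. Combining this with (S.7)–(S.9), we obtain one of the following.

- Some $\mathcal P_r$ has $G_a\succeq\alpha nt^2$ and $N_a\preceq1/r_0$. Then $\mathcal E\succeq\min\{n\bar d^2,\ n^3\bar d^4,\ n^{-2}(n\bar d)^{\beta_k}\}$.
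- The cut system has $G_a\succeq\alpha n^2t^3$ and $N_a\preceq1/n$. Then $\mathcal E\succeq\min\{n^2\bar d^3,\ n^5\bar d^6\}$.
- We have $k\ge2$, and some grid has $G_a\succeq\alpha n^{-1}(nt)^{8/5}$. Then $\mathcal E\succeq n^{-2}(n\bar d)^{16/5}$.

Since $n\bar d\preceq1$, each implies (S.5). ∎

### S4. Proof of Theorem 2

All constants in this section are absolute. We use Le Cam's mixture method. For a prior on one pair $(f,g)$, let
$$M_1=E(P^n\otimes Q^n\otimes P),\qquad M_2=E(P^n\otimes Q^n\otimes Q),\qquad \chi=h^2(M_1,M_2).$$
Suppose that $h^2(f,g)\ge2s$ with prior probability at least $1-1/1600$. Draw the $p$ components independently. The probability of leaving $\Theta_k(s)$ is at most $2^p1600^{-p/2}=20^{-p}$.

The Bayes error is at least $\frac14(1-\chi/2)^{2p}$, and also at least $\frac12-\frac12(p\chi)^{1/2}$. For small $\chi$, subtracting $20^{-p}$ removes at most half of the first bound. It therefore suffices to find such priors with $\chi\lesssim\omega_k(s)$.

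We may replace the two sample sizes by independent Poisson$(n)$ variables. Both are at least $n$ with probability at least $1/4$, so $\chi$ is at most four times its Poisson version. For Poisson process laws with intensities $a,b,c$,
$$\int\frac{d\Pi_a\,d\Pi_b}{d\Pi_c}=\exp\int\frac{(a-c)(b-c)}c.\tag{S.12}$$

In the constructions below, a fair sign $\xi$ decides which class receives $f_\theta$ and which receives $f_\theta(\cdot-\delta)$. Thus $f-g=\xi\Delta_\theta$, where $\Delta_\theta=f_\theta-f_\theta(\cdot-\delta)$. Primes denote independent copies.

#### S4.1 The range $s\ge1/n$: staircases

A fixed Gaussian pair gives $\chi=2s$. This suffices if $s\ge cn^{-2/3}$, so assume the contrary, with $c$ small. The idea of random steps is taken from Compton and Valiant (2025). The calculation below treats the steps one at a time, which allows as few as $n^{1/3}$ of them.

Let $K=\lceil n^{1/3}\rceil$ and $J_i=[(i-1)/K,i/K)$ for $1\le i\le K$. Let $J_0$ be the rest of the line. Start with the density proportional to $e^x$ for $x<0$, to $1+x$ on $[0,1]$, and to $2e^{1-x}$ for $x>1$. Draw the $\theta_i$ independently and uniformly from the middle quarters of the $J_i$. On $|x-\theta_i|\le1/(8K)$, replace $1+x$ by
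$$1+\theta_i+\operatorname{sign}(x-\theta_i)/(8K).$$
This preserves mass and unimodality, and defines $f_\theta$.

For $\delta\le1/(8K)$, the jumps give $h^2(f,g)\gtrsim\delta/K$. So we can choose $\delta\asymp Ks$ with $h^2(f,g)\ge2s$.

Given $\xi$, the Poisson data in $J_0,\dots,J_K$ are independent. For $i\ge1$, all the densities on $J_i$ are bounded above and below, and they differ from one another by $O(1/K)$. Also,
$$|\Delta_\theta(x)|\lesssim\delta+K^{-1}1(\theta_i\le x\le\theta_i+\delta),\qquad E|\Delta_\theta(x)|\lesssim\delta .$$
Consequently $\zeta(\theta,\theta')=n\int_{J_i}|\Delta_\theta\Delta_{\theta'}|$ satisfies
$$\zeta\lesssim n\delta/K^2,\qquad E\zeta\lesssim n\delta^2/K.\tag{S.13}$$

Let $\pi_{\theta\xi}$ be the density of the training data in $J_i$, and $\bar\pi_\xi=E_\theta\pi_{\theta\xi}$. For a bounded function $b$ and either sign $\xi''$, we claim that
$$\int\frac{\{E\,b(\theta)(\pi_{\theta+}-\pi_{\theta-})\}^2}{\bar\pi_{\xi''}}\lesssim E\,|b(\theta)b(\theta')|\{\zeta(\theta,\theta')+\zeta(\theta,\theta'')\}.\tag{S.14}$$
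To see this, use Jensen's inequality $1/\bar\pi_{\xi''}\le E(1/\pi_{\theta''\xi''})$, expand the square, and apply (S.12). The four exponents, indexed by $(\xi,\xi')$, are $O(n/K^3)=O(1)$. Changing $\xi$ from $-$ to $+$ changes an exponent by
$$n\int_{J_i}\Delta_\theta\,(f'/f''-g'/g''),$$
where $(f',g')$ and $(f'',g'')$ are the pairs given by $(\theta',\xi')$ and $(\theta'',\xi'')$. The bracket is $O(|\Delta_{\theta'}|+|\Delta_{\theta''}|)$, which proves (S.14).

Taking $b=1$ gives $h^2(\bar\pi_+,\bar\pi_-)\lesssim n\delta^2/K$. The corresponding distance on $J_0$ is $O(n\delta^2)$, since $|\Delta_\theta|\lesssim\delta(f+g)$ there. So, on any collection of the $J_i$, the training laws under the two signs have squared Hellinger distance $O(\chi_0)$, where $\chi_0=\min(1,n\delta^2)$.

We now bound $\chi\le\int(M_1-M_2)^2/(M_1+M_2)$ according to the position $z$ of the test point. For $z\in J_i$ with $i\ge1$, put $b_\xi=E\{\Delta_\theta(z)\pi_{\theta\xi}\}$, and let $r_\xi$ be the density of the training data outside $J_i$. Up to constants, the integrand is at most
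$$\frac{(b_+r_+-b_-r_-)^2}{\bar\pi_+r_++\bar\pi_-r_-}\lesssim\frac{(b_+-b_-)^2}{\bar\pi_+}\,r_++b_-^2\Big(\frac1{\bar\pi_+}+\frac1{\bar\pi_-}\Big)\frac{(r_+-r_-)^2}{r_++r_-}.$$

By (S.13) and (S.14), the first term integrates over the data and $z\in J_i$ to $O\{(\delta^2/K)(n\delta/K^2)\}$. Jensen's inequality and (S.12) also give $\int b_-^2/\bar\pi_\pm\lesssim(E|\Delta_\theta(z)|)^2\lesssim\delta^2$. So the second term integrates to $O(\delta^2\chi_0/K)$.

On $J_0$ the function $\Delta_\theta$ is nonrandom, and the contribution is $O(\delta^2\chi_0)$. Summing,
$$\chi\lesssim\delta^2\min(1,n\delta^2)+n\delta^3/K^2\lesssim\min(\delta^2,n\delta^4),$$
where we used $K^{-2}\lesssim\delta\le K^{-1}$. The right side has order $\min(n^{2/3}s^2,n^{7/3}s^4)$, as required.

#### S4.2 The range $s<1/n$: hidden spikes and valleys

From now on, let $f_0(x)=\frac13\exp\{-\operatorname{dist}(x,[0,1])\}$ and $\theta\sim U[1/4,1/2]$. Inner products and norms are those of $L^2(dx/f_0)$. Give the pair $(f_0,f_0)$ prior probability $1/1600$.

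Suppose that all other pairs in the prior satisfy $n\|f-f_0\|^2+n\|g-f_0\|^2\lesssim1$. Put $u_\theta=(f+g)/2-f_0$. Bound $M_1+M_2$ below by the contribution of $(f_0,f_0)$, apply (S.12), and average over the signs. This gives
$$\chi\lesssim E\Big[\langle\Delta_\theta,\Delta_{\theta'}\rangle\,e^{2n\langle u_\theta,u_{\theta'}\rangle}\sinh\big(\tfrac n2\langle\Delta_\theta,\Delta_{\theta'}\rangle\big)\Big]\lesssim nE\langle\Delta_\theta,\Delta_{\theta'}\rangle^2.\tag{S.15}$$

*A spike.* Take $f_\theta=(f_0+1_{[\theta,\theta+\delta]})/(1+\delta)\in\mathcal F_1$. Then $h^2(f,g)\gtrsim\delta$, so choose $\delta\asymp s$. The norm condition holds, and
$$|\langle\Delta_\theta,\Delta_{\theta'}\rangle|\lesssim\delta^2+\delta\,1(|\theta-\theta'|\le2\delta).$$
Thus $\chi\lesssim ns^3=n^{-2}(ns)^3$.

*A valley, for $k\ge2$.* If $ns$ is bounded below, the spike already gives the required order. Otherwise take $0<b\le1/2$, $v=1/(8n)$ and $\delta=b^4v$, and set
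$$f_\theta(x)\propto f_0(x)\min\{1,\ |x-\theta|/v+b\,1(x\ge\theta)\}.$$
This density belongs to $\mathcal F_2$ and satisfies the norm condition.

On $[\theta,\theta+\delta]$, the last factor is at least $b$, while its translate is at most $b^4$. Hence $h^2(f,g)\gtrsim b^5/n$, and we choose $b^5\asymp ns$. Moreover,
$$|\Delta_\theta(x)|\lesssim\delta f_0(x)+b^4\,1(|x-\theta|\le2v)+b\,1(\theta\le x\le\theta+\delta).$$
Each of the three terms has integral $O(\delta)$, so
$$|\langle\Delta_\theta,\Delta_{\theta'}\rangle|\lesssim\delta^2+b^4\delta\,1(|\theta-\theta'|\le4v)+b^2\delta\,1(|\theta-\theta'|\le\delta).$$
By (S.15), $\chi\lesssim b^{16}/n^2\asymp n^{-2}(ns)^{16/5}$.

#### S4.3 The range $s<1/n$: spikes of unknown width

Here we keep the sample sizes fixed. Let $\delta=e^{-T}$ with $T\sim U[T_0,2T_0]$, and take
$$f_\theta=(1-\epsilon)f_0+\epsilon\,U[\theta,\theta+\delta].$$
For a suitable $\epsilon\asymp s$ and large $T_0$, we have $h^2(f,g)\ge2s$. With probability $1/1600$, use instead
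$$f=g=(1-\epsilon_0)f_0+\epsilon_0\,U[\theta,\theta+2\delta],\qquad\epsilon_0=1/(2n+1).$$
All these densities are unimodal. Masking light informative atoms by heavier uninformative ones is an idea from closeness testing (Batu et al., 2013).

As $T_0\to\infty$, replacing the shifted background $f_0(\cdot-\delta)$ by $f_0$ changes $M_1$ and $M_2$ by $o(1)$ in total variation. Make this replacement. Then reveal the set $\mathcal I$ of those among the $2n+1$ observations that come from the spike. The others are independent draws from $f_0$.

If $\mathcal I$ omits the test point, or consists of it alone, the two hypotheses give the same law.

If $|\mathcal I|=2$, the two points are $\theta+\delta V_1$ and $\theta+\delta V_2$. Here $(V_1,V_2)$ is bounded and independent of $(\theta,\delta)$. Because of the fair sign, $V_2-V_1$ is symmetric, and it is nonzero almost surely. Given $(V_1,V_2,\delta)$, the first point is within $O(\delta)$ of $\theta$ in total variation. Given $(V_1,V_2)$, the logarithm of their distance is within $|\log|V_2-V_1||/T_0$ of $-T$ in total variation. So the laws under the two hypotheses differ by $o(1)$.

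For larger $\mathcal I$, the density of the spike points under an informative pair is at most $2^{|\mathcal I|}$ times their density under an uninformative pair. Since $(1-\epsilon_0)^{2n+1}\gtrsim1$ and $n\epsilon\lesssim1$,
$$\chi\lesssim o(1)+\sum_{i\ge2}\binom{2n}i\Big(\frac{4\epsilon^2}{\epsilon_0}\Big)^{i+1}\lesssim o(1)+n^5\epsilon^6 .$$
Taking $T_0$ large gives $\chi\lesssim n^{-1}(ns)^6$. This completes the proof of Theorem 2. ∎

### S5. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The entries of Table 1 are the values of $S$ at which $p\,\omega_k(S/p)$ crosses one. For $n^{5/3}\le p\le n^2$, the crossing occurs at the jump $s=1/n$. The claims follow from Theorems 1 and 2 and the monotonicity of $\omega_k(s)/s$. ∎

*Proposition 1.* In every component take $f=0.9f_0+0.1\,U[1/2,1/2+\delta]$ with shift $\delta$, and let $\delta\downarrow0$. Then $h^2(f,g)\to0.2$. Couple the observations so that they converge to independent draws from the mixture of $f_0$ and an atom at $1/2$. Couple the two possible test points so that they have a common limit.

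Outside an event of probability at most $2p\,10^{-n}$, each class has a draw from $f_0$ in every component. The limiting bandwidths are then positive, and almost surely they differ between the classes.

Condition on such training data. The estimated modes are bounded, so every sequence $\delta\downarrow0$ has a subsequence along which they converge. Along it, (4.1) converges uniformly to a sum of nonconstant real-analytic functions of the separate components.

This sum is almost surely nonzero at the limiting test point, unless all its components fall on the atom. That has probability $10^{-p}$. By Fatou's lemma, the two test points receive the same label with limiting probability at least $1-10^{-p}-2p\,10^{-n}$. Whenever they do, one of them is misclassified. ∎

## References

Batu, T., L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White (2013). Testing closeness of discrete distributions. *Journal of the ACM 60*(1), Article 4.

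Bleakley, K. and A. Ramdas (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Chan, Y. and P. Hall (2009). Robust nearest-neighbor methods for classifying high-dimensional data. *The Annals of Statistics 37*(6A), 3186–3203.

Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Gerber, P. R. and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory 70*. arXiv:2211.01126.

Hall, P. and T. Pham (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *The Annals of Statistics 38*(2), 1071–1093.

Hall, P., D. Titterington, and J. Xue (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association 104*(488), 1597–1608.

Hennig, C. and C. Viroli (2016). Quantile-based classifiers. *Biometrika 103*(2), 435–446.

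Huang, D. and S. Meyn (2012). Classification with high-dimensional sparse samples. arXiv:1202.1574.

Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Sparse classification boundaries. arXiv:0903.4807.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *The Annals of Mathematical Statistics 22*(2), 165–179.

Venter, J. H. (1967). On estimation of the mode. *The Annals of Mathematical Statistics 38*(5), 1446–1455.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society: Series B 86*(1), 1–27.

Xiong, W., W. K. Härdle, J. Wang, K. Yu, and M. Tian (2025). Mode-based classifier: a robust and flexible discriminant analysis for high-dimensional data. *Statistica Sinica 35*, 1391–1422.
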